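# The Bayes-error exponent of randomly projected quadratic discriminant classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random projection is a standard way to make Quadratic Discriminant Analysis (QDA) tractable in high dimensions. Palias and Kabán bounded the resulting Bayes error from above, using the distance between the means and the traces and largest eigenvalues of the covariances. In this paper we determine the exponent of this error from both sides. We define an explicit deterministic quantity $D$ and prove that, at any fixed confidence level, the error is $\exp(-\Theta(1+D))$. This holds for all means, all dimensions, and all covariances that remain invertible after projection. When the means are equal, the error is $\exp(-D+O(\log(2+D)))$, with constants that depend on no feature of the problem, and the logarithmic term cannot be removed. For arbitrary means, a diverging $D$ is the exact first-order exponent as soon as a certain effective dimension diverges. In particular, projected QDA classifies perfectly in the limit if and only if $D\to\infty$. The main tool is a dimension-free estimate for the ratio of two randomly projected determinants.

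**Keywords** Random projection · Quadratic discriminant analysis · Chernoff bound · Effective dimension · Random determinants

## 1 Introduction

High-dimensional data are often compressed before they are classified. A random linear map is an attractive way to do this, because it is cheap and can be chosen without seeing the data. Compression discards information, however, and one would like to know how much accuracy survives.

For Quadratic Discriminant Analysis (QDA), the classes can be told apart both by their means and by their covariances. Palias and Kabán [1] showed that the Bayes error after a Gaussian random projection has an upper bound in which the ambient dimension does not appear. That bound sees each covariance only through its trace and its largest eigenvalue. It is therefore silent about classes that differ in shape or orientation but not in location or total variance. It also requires the projection dimension to be below the effective rank of the pooled covariance, and it has no accompanying lower bound.

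Our goal is to find the quantity that actually governs the error. It turns out to be a ridge-regularised Chernoff information, in which each covariance matrix has its own ridge, set by the projection dimension. We prove matching upper and lower bounds in terms of this quantity, without assumptions on eigenvalue decay, conditioning or commutativity.

Section 2 introduces the model, reviews earlier work and lists our contributions. Section 3 states and proves the results, Sect. 4 gives examples, and Sect. 5 concludes. The supporting lemmas are proved in the appendix.

## 2 Background

### 2.1 The QDA model

There are two equally likely classes, with known distributions $\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal N(\mu_1,\Sigma_1)$ on $\mathbb R^d$. We write

$$\mu=\mu_0-\mu_1,\qquad \Sigma_s=(1-s)\Sigma_0+s\Sigma_1,\qquad \Sigma=\Sigma_{1/2}.$$

Let $1\le k\le d$, and let $R\in\mathbb R^{k\times d}$ have i.i.d. $\mathcal N(0,1)$ entries. Our only standing assumption is that $\Sigma_0$ and $\Sigma_1$ have rank at least $k$. This is exactly what is needed for the projected classes $\mathcal N(R\mu_y,R\Sigma_yR^T)$ to have densities $\varphi_y$, almost surely. Projected QDA predicts the class with the larger density. Its Bayes error and its error exponent are

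$$\mathrm{err}_R=\frac12\int\min(\varphi_0,\varphi_1),\qquad D_R=-\log(2\,\mathrm{err}_R).$$

**Theorem 1** (Chernoff bound [2]) *For $s\in[0,1]$, let $\psi_R(s)=-\log\int\varphi_0^s\varphi_1^{1-s}$. Then $\psi_R$ is concave and non-negative, and $D_R\ge\psi_R(s)$. Moreover $\psi_R=M_R+K_R$, where*

$$M_R(s)=\frac{s(1-s)}2\,\mu^TR^T(R\Sigma_sR^T)^{-1}R\mu,\qquad 
K_R(s)=\frac12\log\frac{|R\Sigma_sR^T|}{|R\Sigma_0R^T|^{1-s}\,|R\Sigma_1R^T|^{s}}.$$

The case $s=1/2$ is the Bhattacharyya bound. All these quantities depend on $R$ only through its row space. Hence our results hold unchanged for the random orthogonal projection $(RR^T)^{-1/2}R$.

### 2.2 Related work

The closest result is Theorem 2 of [1], which builds on the analysis of the linear discriminant in [3]. Put $a_\pm(A)=\sqrt{\operatorname{tr}A}\pm(\sqrt{k\lambda_{\max}(A)}+\epsilon)$. The theorem states that, with a probability controlled by $\epsilon$,

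$$\psi_R(1/2)\ \ge\ \frac{(1-\epsilon)k\|\mu\|^2}{8a_+(\Sigma)^2}+\frac k2\log\frac{\max\{a_-(\Sigma),0\}^2}{a_+(\Sigma_0)\,a_+(\Sigma_1)}. \tag{1}$$

The second term is negative whenever $\operatorname{tr}\Sigma_0=\operatorname{tr}\Sigma_1$, and it is $-\infty$ once $k\ge\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)$.

Other work treats structured models. Reboredo et al. [4] study low-rank covariances as the measurement noise vanishes. Deb, Mukhopadhyay and Dutta [5] observe that (1) can be uninformative, and prove that an ensemble of projected QDA rules has vanishing error. They assume spiked covariances, $k=O(\log d)$ and a Kullback–Leibler divergence at least of order $d$. Lartigue and Mukherjee [6] consider equal means, note the absence of general results on the projected risk, and study it empirically. The effect of estimating the parameters, which we do not treat, is the subject of [7]. We know of no earlier two-sided estimate of $\mathrm{err}_R$ for general pairs of covariances.

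The form of our answer is suggested by random matrix theory. It is known that sketching acts on an inverse like ridge regularisation: see [8] for expectations under a stable-rank condition, [9] for proportional asymptotics, and [10] for related dimension-free results. Our Lemma 3, which handles the mean term, is a version of this known principle. Likewise, the functional $F$ below is a form of the classical deterministic equivalent of a log-determinant [11, 12]. The difficulty is that $K_R$ is a *difference* of log-determinants, and may be far smaller than $k$, or even than $\log k$. We need an approximation error that is controlled by this difference itself.

Our proofs start from the relation between negative moments of the Euclidean norm and averages of marginal densities, which was used by Paouris [13] for log-concave measures. Lemma 2(a) is its Gaussian case.

### 2.3 Our contributions

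1. We approximate both terms of the projected Chernoff distance from both sides, for every spectrum and every $k$ (Theorem 2). For the covariance term, the remainder is logarithmic in the term itself.
2. We determine the exponent of the Bayes error (Theorem 3).
   - It is always found up to constant factors, which gives a necessary and sufficient condition for vanishing error.
   - It is found with leading constant one when the means are equal or an effective dimension is large.
3. We bound the error averaged over projections, with explicit constants (Theorem 4).

## 3 Results

**Notation 1** We write $|A|$ for the determinant, $\|A\|_F$ for the Frobenius norm and $\preceq$ for the positive-semidefinite order. The letters $C,c$ denote positive absolute constants, which may change between occurrences. For a random variable $X$, the notation $X=O_*(a)$ means that $\Pr(|X|>Car)\le e^{-r}$ for all $r\ge1$. This follows from any tail bound of the form $\Pr(|X|>av)\le Ce^{-cv}$, and it is preserved by sums of boundedly many terms, however dependent.

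For a positive-semidefinite matrix $A$ of rank at least $k$, define

$$f_A(u)=\log|I+e^uA|,\qquad F(A)=\inf_{u\in\mathbb R}\{f_A(u)-ku\}.$$

Let $\kappa_A>0$ be the unique solution of

$$\operatorname{tr}A(A+\kappa_AI)^{-1}=k-\tfrac12 .$$

Equivalently, $u_A=-\log\kappa_A$ satisfies $f_A'(u_A)=k-\frac12$. Put

$$G_A=(A+\kappa_AI)^{-1},\qquad P_A=AG_A,\qquad \nu_A=\operatorname{tr}P_A(I-P_A)=f_A''(u_A).$$

The number $\nu_A$ is an effective dimension at the resolution of the projection. It is always at least $1/4$ (Lemma 1). If the effective rank $\operatorname{tr}A/\lambda_{\max}(A)$ is at least $2k$, then $\kappa_A\ge\lambda_{\max}(A)$, and so $\nu_A\ge k/4$.

The deterministic counterparts of $M_R$, $K_R$ and $D_R$ are

$$M(s)=\frac{s(1-s)}2\,\mu^TG_{\Sigma_s}\mu,\qquad K(s)=\frac12\big[F(\Sigma_s)-(1-s)F(\Sigma_0)-sF(\Sigma_1)\big],$$

$$D=\sup_{0<s<1}\{M(s)+K(s)\}. \tag{2}$$

Since $F$ is concave, $K$ is concave and non-negative. The ambient dimension does not appear in these definitions.

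### 3.1 The Chernoff distance under random projection

Our first result replaces (1) by a two-sided estimate, valid for every $s$.

**Theorem 2** (Chernoff distance under random projection) *Let $0<s<1$, $\sigma=\min(s,1-s)$ and $r\ge1$. With probability at least $1-e^{-r}$,*

$$|K_R(s)-K(s)|\le\tfrac12\log(1+K(s))+C\big(r+\log(1/\sigma)\big), \tag{3}$$

$$e^{-Cr/\sqrt{\nu_{\Sigma_s}}}\,M(s)\le M_R(s)\le e^{Cr/\sqrt{\nu_{\Sigma_s}}}\,M(s). \tag{4}$$

The remainder in (3) involves neither $k$ nor $d$, nor any effective rank or condition number.

To compare with (1), let $\lambda=\lambda_{\max}(\Sigma)$. The inequality $f_A(u)\le e^u\operatorname{tr}A$ gives $F(A)\le k+k\log(\operatorname{tr}A/k)$. The inequality $f_\Sigma(u)\ge(\operatorname{tr}\Sigma/\lambda)\log(1+e^u\lambda)$ gives $F(\Sigma)\ge k+k\log((\operatorname{tr}\Sigma-k\lambda)/k)$ when $\operatorname{tr}\Sigma>k\lambda$. Also $\kappa_\Sigma\le\operatorname{tr}\Sigma/(k-\frac12)$. Whenever the right side of (1) is finite, we therefore have

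$$M(\tfrac12)\ge\frac{(k-\frac12)\|\mu\|^2}{8(\operatorname{tr}\Sigma+k\lambda)},\qquad K(\tfrac12)\ge\frac k2\log\frac{\operatorname{tr}\Sigma-k\lambda}{\sqrt{\operatorname{tr}\Sigma_0\operatorname{tr}\Sigma_1}}.$$

For $\epsilon\ge1/(2k)$, each of our leading terms is thus at least the corresponding term of (1).

*Proof of Theorem 2* Inequality (4) is Lemma 3. For (3), we apply Lemma 4 to the pairs $(\Sigma_0,\Sigma_s)$ and $(\Sigma_1,\Sigma_s)$, and combine the results with weights $(1-s)/2$ and $s/2$. By symmetry it suffices to show, for $A=\Sigma_0$, $B=\Sigma_s$ and $\Gamma=\operatorname{tr}P_A(I-P_B)$, that

$$\Gamma\le C(1+K(s))\,\sigma^{-7}\min(\nu_A,\nu_B). \tag{5}$$

Multiply both covariances by the same scalar so that $u_B=0$. Put $X=I+A$ and $Y=I+B$. Then $B\succeq\sigma A$ and $Y\succeq\sigma X$, and Lemma 1(a) gives $u_A\ge\log\sigma$. Let

$$J=\log|Y|-(1-s)\log|X|-s\log|I+\Sigma_1|\ge0,\qquad H=\frac{2K(s)+1}{\sigma}\ge1.$$

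By Lemma 1(c) and the definition of $F$, we have $2K(s)+1\ge J+(1-s)(f_A(0)-F(A))$. Both terms on the right are non-negative, so

$$J\le H,\qquad f_A(0)-F(A)\le H. \tag{6}$$

*Step 1: changing the ridge.* Let $\bar\nu=f_A''(0)$ and $\Delta=|f_A'(u_A)-f_A'(0)|$. We claim that

$$\Delta\le C(\nu_A/\sigma+H),\qquad \nu_A\le C(\bar\nu/\sigma+H). \tag{7}$$

If $u_A\le2$, then $e^{|u_A|}\le e^2/\sigma$, and (7) follows from Lemma 1(b). If $u_A>2$, then (6) and convexity give

$$H\ge f_A(0)-(f_A(1)-k)\ge k-f_A'(1)\ge\int_1^{u_A}f_A''.$$

The range of integration contains $[1,2]$ and $[u_A-1,u_A]$. By Lemma 1(b), $f_A''\le e^2H$ on $[0,1]$ and $\nu_A\le eH$. This again gives (7).

*Step 2: changing the matrix.* We have $\sqrt{\bar\nu}=\|A^{1/2}X^{-1}\|_F$ and $\|A^{1/2}Y^{-1}\|_F^2\le\nu_B/\sigma$. Since $A\preceq X$ and $I\preceq X$, the triangle inequality gives

$$\sqrt{\bar\nu}\le\sqrt{\nu_B/\sigma}+\|I-X^{1/2}Y^{-1}X^{1/2}\|_F.$$

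Let $\xi_i\in(0,1/\sigma]$ be the eigenvalues of $Y^{-1/2}XY^{-1/2}$. The square of the last norm is $\sum_i(\xi_i-1)^2$. The eigenvalues $\zeta_i$ of $Y^{-1/2}(I+\Sigma_1)Y^{-1/2}$ satisfy $(1-s)\xi_i+s\zeta_i=1$. Hence, by Taylor's formula,

$$J=\sum_i\big[(1-s)(\xi_i-1-\log\xi_i)+s(\zeta_i-1-\log\zeta_i)\big]\ge\frac{\sigma^3}2\sum_i(\xi_i-1)^2.$$

It follows that $\bar\nu\le2\nu_B/\sigma+4H/\sigma^3$. Using (7) and $\nu_B\ge1/4$, we obtain

$$\nu_A\le CH\sigma^{-4}\nu_B. \tag{8}$$

*Step 3: bounding $\Gamma$.* The matrix $X^{-1}-(I-P_A)=P_A-AX^{-1}$ is positive or negative semidefinite, and its trace has absolute value $\Delta$. Since $0\preceq P_A\preceq I$,

$$\Gamma=\operatorname{tr}P_AY^{-1}\le\sigma^{-1}\operatorname{tr}P_AX^{-1}\le\sigma^{-1}(\nu_A+\Delta)\le CH\sigma^{-2}\nu_A,$$

where the last step uses (7) and $\nu_A\ge1/4$. Together with (8), this proves (5). ∎

### 3.2 The Bayes error under random projection

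We now pass from the Chernoff distance to the error itself. This is our main result.

**Theorem 3** (Bayes-error exponent under random projection) *Let $D$ be given by (2), let $\nu=\nu_\Sigma$, and let $r\ge1$. Each of the following holds with probability at least $1-e^{-r}$.*

*(i) For all means and covariances,*
$$e^{-Cr}(1+D)\le1+D_R\le e^{Cr}(1+D).$$

*(ii) If $\mu_0=\mu_1$, then*
$$|D_R-D|\le C\big(r+\log(2+D)\big).$$

*(iii) For all means, if $r\le\nu^{1/3}$, then*
$$|D_R-D|\le C\big(r+\log(2+D)+r\nu^{-1/3}D\big).$$

At a fixed confidence level, part (ii) determines the Bayes error within a factor polynomial in $2+D$, uniformly over all pairs of covariances. Section 4 shows that the logarithm in (ii) is needed, and that (i) cannot have leading constant one without some condition.

**Corollary 1** *Consider any sequence of problems, in which $k$, $d$ and all parameters may vary. Then $\mathrm{err}_R\to0$ in probability if and only if $D\to\infty$. If $D\to\infty$ and $M(\frac12)=o(D\sqrt\nu)$, then $D_R/D\to1$ in probability.*

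As $M(\frac12)\le D$, the last condition holds if $\nu\to\infty$. It also holds if the covariance term dominates.

*Proof of Theorem 3* Let $\psi^*=\max_s\psi_R(s)$. By Lemma 5,

$$\psi^*\le D_R\le\psi^*+C\log(2+\psi^*). \tag{9}$$

We first reduce the optimisation over $s$ to the grid $S_n=\{1/n,\dots,(n-1)/n\}$, where $n\ge2$. Given $s\in(0,1)$, there is $s'\in S_n$ of the form $s'=(1-\frac1n)s+\frac wn$ with $w\in[0,1]$. We claim that

$$\Phi(s')\ge(1-\tfrac1n)\Phi(s)\qquad\text{for }\Phi\in\{\psi_R,K,M\}. \tag{10}$$

For $\psi_R$ and $K$, this follows from concavity and non-negativity. For $M$, note that $M(s)=\frac12\mu^TG_A\mu$ with $A=\Sigma_0/s+\Sigma_1/(1-s)$. Since $s'\ge(1-\frac1n)s$ and $1-s'\ge(1-\frac1n)(1-s)$, Lemma 1(a) gives (10).

With $n=2$, (9) and (10) show that $1+D_R$ is within constant factors of $1+M_R(\frac12)+K_R(\frac12)$. They also show that $1+D$ is within a factor two of $1+M(\frac12)+K(\frac12)$. By Theorem 2, $M_R(\frac12)$ is within a factor $e^{Cr}$ of $M(\frac12)$, and $|K_R(\frac12)-K(\frac12)|\le\frac12K(\frac12)+Cr$. This proves (i).

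For the other parts, let $\sigma=\min(s,1-s)$, so that $2\sigma\Sigma\preceq\Sigma_s\preceq2\Sigma$. By Lemma 1(a), the ordered eigenvalues of $\Sigma_s/\kappa_{\Sigma_s}$ are within a factor $1/\sigma$ of those of $\Sigma/\kappa_\Sigma$. The function $\log(x/(1+x)^2)$ is 1-Lipschitz in $\log x$, so $\nu_{\Sigma_s}\ge\sigma\nu$.

Apply Theorem 2 at each $s\in S_n$, with $r$ replaced by $r_s=r+2+2\log(n\sigma)$. The failure probabilities sum to at most $2e^{-r-2}\sum_{m\ge1}m^{-2}\le e^{-r}$. Moreover $r_s/\sqrt{\sigma\nu}\le5r\sqrt{n/\nu}$. Thus, with probability at least $1-e^{-r}$, all $s\in S_n$ satisfy

$$|\psi_R(s)-M(s)-K(s)|\le\eta:=\tfrac12\log(1+D)+C(r+\log n)+2M(\tfrac12)\big(e^{Cr\sqrt{n/\nu}}-1\big).$$

By (10), $|\psi^*-D|\le2D/n+2\eta$. Combining this with (9) and $\log(2+\psi^*)\le\log(2+D)+|\psi^*-D|$, we obtain

$$|D_R-D|\le C\Big[\frac Dn+r+\log n+\log(2+D)+M(\tfrac12)\big(e^{Cr\sqrt{n/\nu}}-1\big)\Big]. \tag{11}$$

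For (ii), we have $M=0$, and we take $n=2+\lfloor D\rfloor$. For (iii), we take $n=2+\lfloor\min(D,\nu^{1/3})\rfloor$. Then $D/n\le1+D\nu^{-1/3}$ and $r\sqrt{n/\nu}\le\sqrt3\,r\nu^{-1/3}\le\sqrt3$, so the claim follows from $M(\frac12)\le D$. ∎

*Proof of Corollary 1* The equivalence follows from (i). For the second claim, fix $n$ and $r$. Since $\nu\ge1/4$, the last term of (11) is at most $M(\frac12)/\sqrt\nu$ times a function of $n$ and $r$. Hence $|D_R/D-1|\le C/n+o(1)$ with probability at least $1-e^{-r}$. Both $n$ and $r$ are arbitrary. ∎

### 3.3 The average error under random projection

The constants in Theorems 2 and 3 are absolute, but we have not evaluated them. The same method also gives a bound with no unspecified constant. For $A$ positive definite and $1\le j<d$, let

$$Z_j(b,A)=\int_0^\infty t^{j/2-1}\,|I+tA|^{-1/2}\exp\!\big(-\tfrac12b^T(A+t^{-1}I)^{-1}b\big)\,dt. \tag{12}$$

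**Theorem 4** (Average error under random projection) *Let $\Sigma_0,\Sigma_1$ be positive definite and $2\le k\le d$. For every $s\in(0,1)$,*

$$\mathbb E\,\mathrm{err}_R\le\frac1{\sqrt2}\cdot\frac{Z_{k-1}\big(\sqrt{s(1-s)}\,\mu,\ \Sigma_s\big)}{Z_{k-1}(0,\Sigma_0)^{1-s}\,Z_{k-1}(0,\Sigma_1)^{s}}.$$

Evaluating this bound takes three one-dimensional integrals.

*Proof of Theorem 4* We use the subspace notation of the appendix. Let $V$ be the row space of $R$, and put $b=\sqrt{s(1-s)}\,\mu$, $w_0=1-s$ and $w_1=s$. Then $e^{-\psi_R(s)}=\rho_0(V)^{w_0}\rho_1(V)^{w_1}$, where

$$\rho_y(V)=\big(|\Sigma_y|_V/|\Sigma_s|_V\big)^{1/2}\exp\big(-\tfrac12q_{\Sigma_s,V}(b)\big).$$

Fix $y$. By Lemma 2(d), $V$ contains a subspace $V'=V\cap x^\perp$ with law $\pi_{\Sigma_y,k-1}$. Since $\Sigma_s\succeq w_y\Sigma_y$, identity (13) and the monotonicity of $q$ give $\rho_y(V)\le w_y^{-1/2}\rho_y(V')$. By Lemma 2(a),

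$$\mathbb E\rho_y(V')=Z_{k-1}(b,\Sigma_s)/Z_{k-1}(0,\Sigma_y).$$

The result follows from Theorem 1, Hölder's inequality and $w_0^{-w_0/2}w_1^{-w_1/2}\le\sqrt2$. ∎

## 4 Examples

### 4.1 Classes that differ only in orientation

Let $d$ be even, $k<d$ and $\mu_0=\mu_1$. Let $\Sigma_0$ have $d/2$ eigenvalues equal to $3/2$ and $d/2$ equal to $1/2$, and let $\Sigma_1=2I-\Sigma_0$. The bound (1) is vacuous for every $k$.

By symmetry and concavity, $D=K(\frac12)=\frac12(F(I)-F(\Sigma_0))$. With $p=e^u/(1+e^u)$,

$$f_I(u)-f_{\Sigma_0}(u)=-\tfrac d2\log(1-p^2/4)\in[dp^2/8,\ dp^2/6].$$

The minimiser in $F(I)$ has $p=k/d$, and the minimiser in $F(\Sigma_0)$ has $p\le2k/d$. Evaluating at these two points gives

$$\frac{k^2}{16d}\le D\le\frac{k^2}{3d}.$$

Hence the error tends to zero if and only if $k/\sqrt d\to\infty$.

### 4.2 The logarithmic term is necessary

Let $k=d$, $\mu_0=\mu_1$, $\Sigma_0=I$ and $\Sigma_1=2I$. Here $F(A)=\log|A|$, so $D$ is the Chernoff information, which is a positive constant times $d$. The log-likelihood ratio is a sum of $d$ i.i.d. continuous variables. By the Bahadur–Rao theorem [14], the error is of order $d^{-1/2}e^{-D}$. Thus $D_R-D=\frac12\log D+O(1)$.

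### 4.3 The mean term need not concentrate

Let $k=1$, $d=2$, $\Sigma_0=\Sigma_1=I$ and $\|\mu\|\to\infty$. Then $\max_s\psi_R(s)=\|\mu\|^2\cos^2\theta/8$, where $\theta$ is a uniform angle. By (9), $D_R/\|\mu\|^2$ has a non-degenerate limit law. No deterministic quantity can therefore be asymptotically equivalent to $D_R$ in all problems.

## 5 Conclusions

We have shown that the Bayes error of randomly projected QDA is governed by the regularised Chernoff information (2). This quantity decides whether the error vanishes, and it gives the order of the exponent in every problem. It gives the exact leading term for equal means, or when the effective dimension is large.

Several questions remain. We do not claim that the power $1/3$ in Theorem 3(iii) is optimal; for a fixed $s$, Theorem 2 has the power $1/2$. When $D$ is small, our results do not say how close the error is to $1/2$. Finally, the proofs rely on rotational invariance, so sparse or Rademacher projections would need a different argument.

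## Appendix A: Supplementary lemmas

Let $V$ be a subspace, and let the rows of $U$ form a basis of $V$. When $UAU^T$ is positive definite, define

$$|A|_V=\frac{|UAU^T|}{|UU^T|},\qquad q_{A,V}(b)=(Ub)^T(UAU^T)^{-1}Ub=\max_{0\ne v\in V}\frac{(v^Tb)^2}{v^TAv}.$$

Neither depends on the basis, and $q_{A,V}$ increases with $V$ and decreases with $A$.

Suppose that the orthogonal projection $x_V$ of $x$ onto $V$ is non-zero, and let $V'=V\cap x^\perp$. Cramer's rule, in an orthonormal basis of $V$ that ends with $x_V/\|x_V\|$, gives $q_{A,V}(x)=\|x_V\|^2|A|_{V'}/|A|_V$. Therefore

$$\frac{|B|_V}{|A|_V}=\frac{|B|_{V'}}{|A|_{V'}}\cdot\frac{q_{A,V}(x)}{q_{B,V}(x)}. \tag{13}$$

**Lemma 1** (Elementary properties) *Let $A,B$ be positive semidefinite, of rank at least $k$.*

*(a) $F$ is concave. For $t>0$, we have $F(tA)=F(A)+k\log t$, $\kappa_{tA}=t\kappa_A$, $G_{tA}=G_A/t$ and $P_{tA}=P_A$. If $A\preceq B$, then $\kappa_A\le\kappa_B$ and $G_B\preceq G_A$.*

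*(b) $f_A''(u+v)\ge e^{-|v|}f_A''(u)$ for all $u,v$.*

*(c) $\frac14\le\nu_A\le\min(k,d-k+1)$, and $0\le f_A(u_A)-ku_A-F(A)\le1$.*

*Proof* $F$ is an infimum of concave functions. The rest of (a) follows from the definitions and the monotonicity of eigenvalues.

Let $p_i=e^u\lambda_i/(1+e^u\lambda_i)$, where $\lambda_i$ are the eigenvalues of $A$. Then $f_A'=\sum p_i$, $f_A''=\sum p_i(1-p_i)$ and $|f_A'''|\le f_A''$. This gives (b) and the upper bound on $\nu_A$.

Let $S$ be a sum of independent Bernoulli$(p_i)$ variables, and let $\theta(u)=k-f_A'(u)$. Since $S$ is an integer, $\mathbb E(S-k)(S-k+1)\ge0$, which says that $f_A''\ge\theta(1-\theta)$. At $u_A$ this gives $\nu_A\ge1/4$. For $u\ge u_A$, it gives $\theta'\le-\theta/2$ as long as $\theta>0$. Hence

$$f_A(u_A)-ku_A-F(A)=\int_{u_A}^\infty\max(\theta,0)\,du\le1.\qquad∎$$

For $A$ positive definite and $1\le j<d$, let $\pi_{A,j}$ be the law on $j$-dimensional subspaces whose density with respect to the uniform law is proportional to $|A|_W^{-1/2}$. Let $T_j>0$ have density proportional to $t^{j/2-1}|I+tA|^{-1/2}$. The next lemma shows that exact calculations are possible under $\pi_{A,j}$, and that this law differs from the uniform law by only one dimension.

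**Lemma 2** (Tilted subspaces) *Let $W\sim\pi_{A,j}$.*

*(a) For $B$ positive definite and $b\in\mathbb R^d$,*
$$\mathbb E\big[(|A|_W/|B|_W)^{1/2}e^{-q_{B,W}(b)/2}\big]=Z_j(b,B)/Z_j(0,A).$$

*(b) $q_{A,W}(b)$ has the same law as $b^T(A+T_j^{-1}I)^{-1}b$.*

*(c) $W$ can be coupled with a uniform $(j-1)$-dimensional subspace that it contains.*

*(d) Given $T_j$, let $x\sim\mathcal N(0,A(I+T_jA)^{-1})$. If $V$ is an independent uniform $(j+1)$-dimensional subspace, then $V\cap x^\perp\sim\pi_{A,j}$.*

*(e) Let $a,v>0$. If $f_A'(u)\ge j+a$, then $\Pr(\log T_j>u+v)\le e^{-av/2}$. If $f_A'(u)\le j-a$, then $\Pr(\log T_j<u-v)\le e^{-av/2}$.*

*(f) If $u_A=0$, $\nu_A\ge36$ and $j=k\pm1$, then $\log T_j=O_*(\nu_A^{-1/2})$ and*
$$|2\log Z_j(0,A)+f_A(0)+\log\nu_A|\le C.$$

*Proof* (a) Let $U$ be a standard Gaussian $j\times d$ matrix, with row space $V$. Fourier inversion gives

$$|UBU^T|^{-1/2}e^{-q_{B,V}(b)/2}=(2\pi)^{-j/2}\int_{\mathbb R^j}\exp\big(\mathrm i\,y^TUb-\tfrac12y^TUBU^Ty\big)\,dy.$$

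We have $U^Ty\sim\mathcal N(0,tI)$ with $t=\|y\|^2$. The integrand therefore has expectation $|I+tB|^{-1/2}\exp(-\frac12b^T(B+t^{-1}I)^{-1}b)$. Fubini's theorem applies because $j<d$. In polar coordinates, the left side has expectation $Z_j(b,B)$ times a factor depending only on $j$.

Now $|UAU^T|=|UU^T|\,|A|_V$, and $UU^T$ is independent of $V$. So reweighting the law of $U$ by $|UAU^T|^{-1/2}$ gives its row space the law $\pi_{A,j}$. This proves (a).

(b) Take $B=A$ in (a) and replace $b$ by $\sqrt a\,b$, for $a\ge0$. The two Laplace transforms agree.

(c) Give $(y,U)$ the density proportional to $\exp(-\frac12y^TUAU^Ty)$, with respect to the product of Lebesgue and Gaussian measure. The marginal of $U$ is the reweighted law used in (a). Given $y$, let the rows of $O$ be an orthonormal basis of $y^\perp$. Under the Gaussian measure, $OU$ is independent of $U^Ty$, and the weight depends only on $U^Ty$. Hence $OU$ is still standard Gaussian. Its row space lies in that of $U$.

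(d) Integrating out $T_j$ shows that $x$ has density proportional to $\|x\|^{-j}\exp(-\frac12x^TA^{-1}x)$. So $\theta=x/\|x\|$ has density proportional to $h(\theta)=(\theta^TA^{-1}\theta)^{-(d-j)/2}$ on the sphere. Given $\theta$, the subspace $V'=V\cap\theta^\perp$ is uniform in $\theta^\perp$.

Thus $(\theta,V')$ has density proportional to $h(\theta)$ with respect to the unique rotation-invariant law on orthogonal pairs. Under that law, $V'$ is uniform, and $\theta$ is conditionally uniform on the unit sphere of $V'^\perp$. The average of $h$ over this sphere is $|A^{-1}|_{V'^\perp}^{-1/2}$, as one sees by writing a Gaussian integral in polar coordinates. Jacobi's identity for complementary minors [15] states that $|A^{-1}|_{V'^\perp}=|A|_{V'}/|A|$, and (d) follows.

(e) The density of $\log T_j$ is proportional to $\omega(z)=\exp(\frac12(jz-f_A(z)))$. In the first case, convexity gives $\omega(z+v)\le e^{-av/2}\omega(z)$ for all $z\ge u$, and we integrate over these $z$. The second case is symmetric.

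(f) Write $\nu=\nu_A$ and $\delta=\nu^{-1/2}$. Lemma 1(c) ensures that $1\le j<d$. By Lemma 1(b),

$$|f_A'(\pm\delta)-f_A'(0)|\ge\nu(1-e^{-\delta})\ge\sqrt\nu/2,$$

while $|j-f_A'(0)|\le3/2\le\sqrt\nu/4$. So (e) applies at $\pm\delta$ with $a=\sqrt\nu/4$, which gives the first claim.

For $|z|\le\delta$, we have $|jz-f_A(z)+f_A(0)|\le\frac32\delta+\frac e2\nu\delta^2\le2$. Outside this interval, $\omega$ decays exponentially at rate at least $\sqrt\nu/8$. Hence $Z_j(0,A)=\int\omega$ is within constant factors of $\delta e^{-f_A(0)/2}$. ∎

**Lemma 3** (Projected quadratic forms) *Let $A$ be positive semidefinite, of rank at least $k$. Let $V$ be a uniform $k$-dimensional subspace, and let $b\ne0$. Then*

$$\log\frac{q_{A,V}(b)}{b^TG_Ab}=O_*(\nu_A^{-1/2}).$$

*Proof* Replacing $A$ by $A+\epsilon I$ and letting $\epsilon\downarrow0$, we may assume that $A$ is positive definite. We may also assume that $A=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$ and $\kappa_A=1$. Write $q=q_{A,V}$ and

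$$g(t)=\sum_i\frac{tb_i^2}{1+t\lambda_i},\qquad p_i(t)=\frac{t\lambda_i}{1+t\lambda_i},\qquad N(t)=\sum_ip_i(t)=f_A'(\log t).$$

Put $p_i=p_i(1)$, with $p_i=0$ for $i>d$. Then $N(1)=k-\frac12$, $g(1)=b^TG_Ab$ and $p_i(t)=tp_i/(1-p_i+tp_i)$. The function $\log g$ is increasing and 1-Lipschitz in $\log t$. By Lemma 2(b)–(d), we have the stochastic inequalities

$$g(T_{k-1})\ \le_{\rm st}\ q(b)\ \le_{\rm st}\ g(T_{k+1}), \tag{14}$$

the first when $k\ge2$ and the second when $d\ge k+2$.

If $\nu_A\ge36$, the lemma follows from (14) and Lemma 2(f). It remains to prove that $\log(q(b)/g(1))=O_*(1)$ for every spectrum.

*Lower tail.* Let $\alpha=\sum_{i<k}(1-p_i)$, so that $\sum_{i\ge k}p_i=\alpha+\frac12$.

Suppose first that $\alpha\ge1/4$, which forces $k\ge2$. By (14) and Lemma 2(e), it suffices to show that $N(1)-N(1/20)\ge1$. We have $1-p_i(1/20)\ge\phi(1-p_i)$, where $\phi(y)=y/(y+1/20)$ is increasing and subadditive.

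- If $p_k>3/4$, then passing to $t=1/20$ multiplies each $1-p_i$ with $i\le k$ by at least $10/3$. These terms sum to at least $1/2$, so $N$ drops by at least $7/6$.
- If $p_k\le3/4$, then $p_i(1/20)\le p_i/5$ for $i\ge k$. So $N$ drops by at least
$$\tfrac45(\alpha+\tfrac12)+\max\{\phi(\alpha)-\alpha,0\}\ge\tfrac45\big(\tfrac12+\phi(\tfrac14)\big)>1.$$

Suppose next that $\alpha<1/4$. Then $\sum_{i\ge k}p_i<3/4$, so $\sum_{i\ge k}\lambda_i\le3$. We have

$$g(1)\le\sum_{i<k}b_i^2/\lambda_i+\sum_{i\ge k}b_i^2,$$

and it suffices to compare $q(b)$ with each of these two sums.

Realise $V$ as the row space of $R$. Choose a unit vector $y$ orthogonal to the first $k-1$ columns of $R$, as a function of those columns. Then $z=R^Ty\in V$ has $z_i=0$ for $i<k$, and its other coordinates are i.i.d. standard normal. Hence

$$q(b)\ge\frac{(\sum_{i\ge k}z_ib_i)^2}{\sum_{i\ge k}\lambda_iz_i^2}\ge e^{O_*(1)}\sum_{i\ge k}b_i^2,$$

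because the numerator is the square of a Gaussian variable and the denominator has mean at most 3.

If $k\ge2$, then $\lambda_{k-1}\ge3$. For $t_0=1/(4\lambda_{k-1})$ we get $N(t_0)\le k-2+\frac15+\frac14<k-\frac32$ and $g(t_0)\ge\frac15\sum_{i<k}b_i^2/\lambda_i$. By (14) and Lemma 2(e), $q(b)\ge e^{O_*(1)}\sum_{i<k}b_i^2/\lambda_i$.

*Upper tail.* Let $\beta=\sum_{i\ge k+2}p_i$, so that $\sum_{i\le k+1}(1-p_i)=\beta+\frac32$.

Suppose first that $\beta\ge1/8$, which forces $d\ge k+2$. By (14) and Lemma 2(e), it suffices to show that $N(200)-N(1)\ge2$. We have $p_i(200)\ge\tilde\phi(p_i)$, where $\tilde\phi(y)=y/(y+1/200)$.

- If $p_{k+1}<1/20$, then $p_i(200)\ge18p_i$ for $i\ge k+2$. So $N$ rises by at least $17/8$.
- If $p_{k+1}\ge1/20$, then $1-p_i(200)\le(1-p_i)/10$ for $i\le k+1$. So $N$ rises by at least
$$\tfrac9{10}(\beta+\tfrac32)+\max\{\tilde\phi(\beta)-\beta,0\}\ge\tfrac9{10}\big(\tfrac32+\tilde\phi(\tfrac18)\big)>2.$$

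Suppose finally that $\beta<1/8$. Then $2p_k\ge p_k+p_{k+1}=\alpha+\frac12-\beta\ge\frac38$. Consequently

$$\sum_{i\le k}\frac1{\lambda_i}=\sum_{i\le k}\frac{1-p_i}{p_i}\le\frac{16}3\cdot\frac{13}8<9.$$

Write $b=b'+b''$, where $b'$ keeps the coordinates with $p_i\ge3/16$. Then $q(b')\le b'^TA^{-1}b'\le\frac{16}3g(1)$ and $\|b''\|^2\le\frac{16}{13}g(1)$.

Let $R_1$ consist of the first $k$ columns of $R$; it is independent of $Rb''$. The kernel of a standard Gaussian $k\times(k+1)$ matrix is a uniform line. Therefore $R_1^{-1}Rb''$ has the law of $\|b''\|(z_1,\dots,z_k)/z_0$, with $z_0,\dots,z_k$ i.i.d. standard normal. Since $RAR^T\succeq R_1\operatorname{diag}(\lambda_1,\dots,\lambda_k)R_1^T$,

$$q(b'')\le\sum_{i\le k}(R_1^{-1}Rb'')_i^2/\lambda_i\le e^{O_*(1)}\|b''\|^2.$$

The inequality $q(b)\le2q(b')+2q(b'')$ completes the proof. ∎

The next lemma is the key estimate of the paper.

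**Lemma 4** (Ratios of projected determinants) *Let $A,B$ be positive semidefinite, of rank at least $k$, and let $\Gamma=\operatorname{tr}P_A(I-P_B)$. For $r\ge1$, with probability at least $1-e^{-r}$,*

$$\left|\log\frac{|RBR^T|}{|RAR^T|}-F(B)+F(A)\right|\le\log\Big(1+\frac{\Gamma}{\min(\nu_A,\nu_B)}\Big)+Cr.$$

*Proof* Note that $\Gamma=k-\frac12-\operatorname{tr}P_AP_B$ is symmetric in $A$ and $B$. Adding $\epsilon I$ to both matrices and letting $\epsilon\downarrow0$, we may assume that they are positive definite. The statement is invariant under scaling $A$ and $B$ separately, so we may also assume that $u_A=u_B=0$. Let $V$ be the row space of $R$. By Lemma 1(c), it suffices to bound

$$Q=\log(|B|_V/|A|_V)-f_B(0)+f_A(0).$$

*Step 1: the case $\nu_A,\nu_B\ge36$.* Take $T=T_{k-1}$ and $x$ as in Lemma 2(d) for the matrix $A$, independently of $V$. Let $V'=V\cap x^\perp$. By Lemma 2(a),

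$$\mathbb E(|A|_{V'}/|B|_{V'})^{1/2}=Z_{k-1}(0,B)/Z_{k-1}(0,A).$$

Markov's inequality and Lemma 2(f) give, with probability at least $1-e^{-r}$,

$$\log\frac{|B|_{V'}}{|A|_{V'}}\ge f_B(0)-f_A(0)+\log\frac{\nu_B}{\nu_A}-2r-C. \tag{15}$$

We now estimate the last factor of (13). By Lemma 3, applied conditionally on $x$,

$$\log\frac{q_{A,V}(x)}{q_{B,V}(x)}=\log\frac{x^T(I-P_A)x}{x^T(I-P_B)x}+O_*(1).$$

A non-zero positive-semidefinite form in a centred Gaussian vector, divided by its mean, has the law of $S=\sum w_iz_i^2$. Here the $z_i$ are i.i.d. standard normal and the weights are non-negative with sum one. We have $\mathbb ES=1$ and, by convexity, $\mathbb ES^{-1/4}\le\mathbb E|z_1|^{-1/2}<\infty$. Hence $\log S=O_*(1)$.

Given $T$, the covariance of $x$ lies between $e^{-|\log T|}P_A$ and $e^{|\log T|}P_A$. Also $\log T=O_*(1)$, by Lemma 2(f). It follows that

$$\log\frac{q_{A,V}(x)}{q_{B,V}(x)}=\log\frac{\nu_A}{\Gamma}+O_*(1). \tag{16}$$

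Substituting (15) and (16) in (13) bounds $Q$ from below. Exchanging $A$ and $B$ bounds it from above. After adjusting $C$, we have with probability at least $1-e^{-r}$ that

$$-\log(\Gamma/\nu_B)-Cr\le Q\le\log(\Gamma/\nu_A)+Cr. \tag{17}$$

*Step 2: the general case.* We enlarge the problem so that Step 1 applies. Let $A^+=A\oplus I_2$ and $B^+=B\oplus I_2$, with projection dimension $k+1$. Then $u_{A^+}=u_{B^+}=0$, and $f_B(0)-f_A(0)$ is unchanged. Each of $\nu_A$, $\nu_B$ and $\Gamma$ increases by $1/2$.

Let $V^+$ be a uniform $(k+1)$-dimensional subspace of $\mathbb R^{d+2}$, and let $Q^+$ be the corresponding value of $Q$. Write $e$ for the last coordinate vector. The subspace $V^+\cap e^\perp$ is uniform in $\mathbb R^{d+1}$, so it can be realised as the row space of a standard Gaussian matrix $[R,h]$, with $h\in\mathbb R^k$. By (13) and the matrix determinant lemma,

$$Q^+-Q=\log\frac{q_{A^+,V^+}(e)}{q_{B^+,V^+}(e)}+\log\frac{1+h^T(RBR^T)^{-1}h}{1+h^T(RAR^T)^{-1}h}.$$

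The first term is $O_*(1)$ by Lemma 3, since $e^TG_{A^+}e=e^TG_{B^+}e=1/2$. For the second, apply Lemma 3 with projection dimension $k$ to $A\oplus0$ and the last coordinate vector of $\mathbb R^{d+1}$. This gives $\log h^T(RAR^T)^{-1}h=O_*(1)$, and the same holds for $B$. Hence $Q^+-Q=O_*(1)$.

After 72 such enlargements, both effective dimensions are at least 36, and (17) applies. The lemma follows because

$$\frac{\Gamma+36}{\min(\nu_A,\nu_B)+36}\le1+\frac{\Gamma}{\min(\nu_A,\nu_B)}.\qquad∎$$

The last lemma is the classical change-of-measure argument behind [14], made uniform over all pairs of Gaussians.

**Lemma 5** (Tightness of the Chernoff bound) *Let $\varphi_0,\varphi_1$ be Gaussian densities on $\mathbb R^k$. Let $\psi(s)=-\log\int\varphi_0^s\varphi_1^{1-s}$ and $\psi^*=\max_{[0,1]}\psi$. Then*

$$\psi^*\le-\log\int\min(\varphi_0,\varphi_1)\le\psi^*+C\log(2+\psi^*).$$

*Proof* The first inequality is the Chernoff bound. For the second, assume that $\varphi_0\ne\varphi_1$, and let $s_*\in(0,1)$ maximise $\psi$. Exchanging the classes if necessary, assume that $s_*\le1/2$.

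Let $L=\log(\varphi_0/\varphi_1)$, regarded as a random variable under the Gaussian density $e^{\psi^*}\varphi_0^{s_*}\varphi_1^{1-s_*}$. It has mean $-\psi'(s_*)=0$ and variance $v=-\psi''(s_*)>0$. Since $\min(\varphi_0,\varphi_1)\ge\varphi_0^{s_*}\varphi_1^{1-s_*}e^{-|L|}$,

$$\int\min(\varphi_0,\varphi_1)\ge e^{-\psi^*-1}p,\qquad\text{where }p=\Pr(|L|<1). \tag{18}$$

*Step 1: bounding $v$.* After a linear change of variables, the covariances are $I$ and $\operatorname{diag}(\theta_i)$, and the means differ by a vector $m$. With $\ell_i(s)=1-s+s\theta_i$,

$$\psi(s)=\sum_i\frac{s(1-s)m_i^2}{2\ell_i(s)}+\sum_i\frac{\log\ell_i(s)-s\log\theta_i}2,\qquad -\psi''(s)=\sum_i\Big[\frac{m_i^2\theta_i}{\ell_i(s)^3}+\frac{(\theta_i-1)^2}{2\ell_i(s)^2}\Big].$$

Each of the $2k$ summands $\chi$ of $\psi$ is concave and vanishes at 0 and 1. Hence $\chi'(s_*)\ge-2\chi(s_*)$. These derivatives sum to zero, so each is at most $2\psi^*$. In particular,

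$$(\theta_i-1)/\ell_i(s_*)\le4\psi^*+\log\theta_i.$$

Also $\psi^*\ge\psi(\frac12)\ge\frac14\log\theta_i-\frac12\log2$. Therefore $(\theta_i-1)/\ell_i(s_*)\le\Lambda:=8\psi^*+2$.

On the interval $[s_*,s_*+1/\Lambda]\subset[0,1]$, we thus have $\ell_i(s)\le2\ell_i(s_*)$, and so $-\psi''(s)\ge v/8$. This gives $0\le\psi(s_*+1/\Lambda)\le\psi^*-v/(16\Lambda^2)$, that is,

$$v\le16\psi^*(8\psi^*+2)^2. \tag{19}$$

*Step 2: bounding $p$.* Write $L=z^THz-\operatorname{tr}H+b^Tz$, with $z$ standard Gaussian and $H$ symmetric. Then $v=2\|H\|_F^2+\|b\|^2$. The gradient $2Hz+b$ has Gaussian coordinates, so $\mathbb E\|\nabla L\|^4\le3(\mathbb E\|\nabla L\|^2)^2\le12v^2$.

Hypercontractivity for Gaussian polynomials of degree two [16] states that $\mathbb EL^4\le81(\mathbb EL^2)^2$. Hölder's inequality then gives $\mathbb E|L|\ge\sqrt v/9$. Since $\mathbb EL=0$, the Cauchy–Schwarz inequality shows that both $\Pr(L>0)$ and $\Pr(L<0)$ are at least $c_0=1/324$.

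Suppose that $p\le c_0/2$. The truncation $\tilde L$ of $L$ to $[-1,1]$ then takes each of the values $\pm1$ with probability at least $c_0/2$. The Gaussian Poincaré inequality $\operatorname{Var}\tilde L\le\mathbb E\|\nabla\tilde L\|^2$ [17] yields

$$c_0\le\operatorname{Var}\tilde L\le\mathbb E\big[\|\nabla L\|^2\mathbf 1_{\{|L|<1\}}\big]\le v\sqrt{12p}.$$

In all cases, therefore, $p\ge c/(1+v)^2$. Together with (18) and (19), this proves the lemma. ∎

## References

1. Palias, E., Kabán, A.: The effect of intrinsic dimension on the Bayes-error of projected quadratic discriminant classification. Stat. Comput. **33**, 87 (2023)
2. Fukunaga, K.: Introduction to Statistical Pattern Recognition, 2nd edn. Academic Press (1990)
3. Kabán, A.: Non-asymptotic analysis of compressive Fisher discriminants in terms of the effective dimension. In: Asian Conference on Machine Learning, pp. 17–32 (2015)
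4. Reboredo, H., Renna, F., Calderbank, R., Rodrigues, M.R.D.: Bounds on the number of measurements for reliable compressive classification. IEEE Trans. Signal Process. **64**(22), 5778–5793 (2016)
5. Deb, A., Mukhopadhyay, M., Dutta, S.: Ultrahigh-dimensional quadratic discriminant analysis using random projections. arXiv:2505.23324 (2025)
6. Lartigue, T., Mukherjee, S.: On unsupervised projections and second order signals. arXiv:2204.05139 (2022)
7. Kabán, A., Palias, E.: A Bhattacharyya-type conditional error bound for quadratic discriminant analysis. Methodol. Comput. Appl. Probab. **26**, 38 (2024)
8. Dereziński, M., Liang, F., Liao, Z., Mahoney, M.W.: Precise expressions for random projections: low-rank approximation and randomized Newton. In: Advances in Neural Information Processing Systems, vol. 33 (2020)
9. LeJeune, D., Patil, P., Javadi, H., Baraniuk, R.G., Tibshirani, R.J.: Asymptotics of the sketched pseudoinverse. SIAM J. Math. Data Sci. **6** (2024). arXiv:2211.03751
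10. Cheng, C., Montanari, A.: Dimension free ridge regression. Ann. Stat. **52** (2024)
11. Tulino, A.M., Verdú, S.: Random Matrix Theory and Wireless Communications. Now Publishers (2004)
12. Hachem, W., Loubaton, P., Najim, J.: Deterministic equivalents for certain functionals of large random matrices. Ann. Appl. Probab. **17**, 875–930 (2007)
13. Paouris, G.: Small ball probability estimates for log-concave measures. Trans. Am. Math. Soc. **364**, 287–308 (2012)
14. Bahadur, R.R., Ranga Rao, R.: On deviations of the sample mean. Ann. Math. Stat. **31**, 1015–1027 (1960)
15. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2012)
16. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
17. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
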